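# The Price of Beating RowNorm: An Exact Size Exponent for Conic Trust Regions at Intermediate Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest descent for an LM head in Hilbert distance constrains the diameter of the update rows. For $V$ tokens and width $d$, the pairwise description of this constraint has size of order $V^2d$. The common ball behind RowNorm has size of order $Vd$ and keeps a fraction $1/\sqrt2$ of the optimal first-order decrease. We determine the trade-off between these two points for widths $\log V\ll d\le V^{o(1)}$. For fixed $\alpha\in(1/\sqrt2,1)$, the smallest gradient-independent second-order cone trust region that keeps a fraction $\alpha$ has size $V^{\kappa(\alpha)+o(1)}$. Here $\kappa(\alpha)=2-(\sqrt2/\alpha-1)^2$ up to $\alpha\approx0.874$, and $\kappa(\alpha)=2/(2-\alpha^2)$ thereafter. At these widths, every fixed guarantee below one is available at subquadratic size, and every fixed improvement on RowNorm costs a power of $V$. The lower bound extends to polynomial widths as $d\,V^{\kappa(\alpha)-o(1)}$, and to all cones with subpolynomial barrier parameter.

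## 1 Introduction

A trust region is useful to an optimizer only if it can be described compactly. When the natural region is too complicated, one substitutes a simpler region inside it. The update remains safe, but some of the available descent is lost.

The LM head is a clear instance. Somasundaram et al. (2026a,b) show that bounding the Hilbert distance between output distributions, over a ball of hidden states, amounts to bounding the diameter of the update rows. This couples all pairs of tokens. They therefore confine the rows to one ball and recover RowNorm. By Jung's theorem, it keeps at least $1/\sqrt2$ of the optimal decrease, and they show that this constant is sharp for the common ball.

Their analysis leaves open whether another small region does better, and whether a guarantee close to one requires comparing all pairs. We answer both questions for regions that are fixed before the gradient is seen. For fixed $\alpha\in(1/\sqrt2,1)$, we prove three results.

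- For $d=V^{o(1)}$, there is a second-order cone region with guarantee $\alpha$ and size $V^{\kappa(\alpha)+o(1)}$, where $1<\kappa(\alpha)<2$.
- For $\log V\ll d\le V^{O(1)}$, every region built from cones with subpolynomial barrier parameter needs size $d\,V^{\kappa(\alpha)-o(1)}$. Auxiliary variables are unrestricted, and no symmetry is assumed.
- On the common range of widths the bounds match. The exponent has two branches, which meet where it equals the golden ratio.

Section 2 defines the model and Section 3 the exponent. Sections 4 and 5 state the two bounds and outline their proofs. The appendices contain the complete arguments.

## 2 Preliminaries on conic trust regions

Let $U\in\mathbb R^{V\times d}$ be an update with rows $u_i$, and let $D(U)=\max_{i,j}\|u_i-u_j\|$. We scale the permitted diameter to one. A softmax gradient satisfies $\mathbf 1^\top G=0$, and its optimal first-order decrease is
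$$\Delta_\star(G)=\max_{D(U)\le1}-\langle G,U\rangle_F .$$

A *conic trust region* is a set
$$Q=\{U:\ \exists y\ \text{ with }\ \mathcal E(U,y)=0,\ \ C_k(U,y)\in\mathcal K_k\ \ (k=1,\dots,m)\}. \tag{1}$$
The maps $\mathcal E$ and $C_k$ are affine and do not depend on $G$. Each $\mathcal K_k\subset\mathbb R^{n_k}$ is a closed, pointed convex cone with nonempty interior. The *size* of the description is $\sum_kn_k$. The region has *guarantee* $\alpha$ if $D\le1$ on $Q$ and
$$\sup_{U\in Q}-\langle G,U\rangle_F\ge\alpha\,\Delta_\star(G)\qquad\text{whenever }\mathbf 1^\top G=0. \tag{2}$$

The cones must be restricted, since the diameter constraint is itself a single conic constraint. We say that (1) has *barrier parameter* $\nu$ if each $\mathcal K_k$ has a logarithmically homogeneous self-concordant barrier with parameter at most $\nu$ (Nesterov and Nemirovskii, 1994). Linear inequalities and second-order cones of any dimension have $\nu\le2$. A $p\times p$ semidefinite constraint has $\nu=p$. A spectral norm bound on a $V\times d$ matrix, as in Muon, has $\nu\le d+1$.

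**A first attempt remains quadratic.** Cover all token pairs by groups of $k$ tokens, and confine each group to its own ball of radius $1/2$. Jung's theorem gives the guarantee $\sqrt{k/(2k-2)}$. Covering the pairs takes at least $V(V-1)/(k-1)$ ball constraints, so any fixed gain obtained this way has quadratic size. We are led to ask:

> *How fast must a trust region grow with the vocabulary to keep a fraction $\alpha$ of the optimal decrease?*

## 3 The vocabulary exponent

For $1/\sqrt2\le\alpha\le1$, put $\ell=\sqrt2/\alpha$ and
$$\kappa(\alpha)=1+\max_{\ell-1\le b\le1}\frac{1-b^2}{(\ell-b)^2}. \tag{3}$$
The derivative in $b$ has the sign of $1-b\ell$, so the maximizer is $\max\{\ell-1,1/\ell\}$. With $\varphi=(1+\sqrt5)/2$, this gives
$$\kappa(\alpha)=\begin{cases}2-(\sqrt2/\alpha-1)^2,&\alpha\le\sqrt2/\varphi,\\[2pt] 2/(2-\alpha^2),&\alpha\ge\sqrt2/\varphi.\end{cases}$$
The function is continuous and increasing, and equals $\varphi$ at the junction.

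| $\alpha$ | $1/\sqrt2$ | 0.72 | 0.75 | 0.80 | 0.90 | 0.95 | 1 |
|---|---|---|---|---|---|---|---|
| $\kappa(\alpha)$ | 1 | 1.070 | 1.216 | 1.411 | 1.681 | 1.822 | 2 |

**The exponent counts bucket memberships.** The following picture is only motivation. Take rows of norm $1/\sqrt2$ in random directions. Two rows differ by $1/\alpha$ along a unit vector $v$ when their correlations $a$ with $v$ and $b$ with $-v$ satisfy $a+b=\ell$.

Sort the rows into $M$ overlapping buckets by their correlations with Gaussian vectors. A bucket holds about $VM^{-a^2}$ candidates for the first row and $VM^{-b^2}$ for the second. If $a\ge b$, the first side empties at $M=V^{1/a^2}$. The second side then has $V^{1+(1-b^2)/a^2}$ memberships in total. Equation (3) selects the most expensive split of $\ell$.

## 4 A subquadratic trust region

Throughout, $V\to\infty$ and $d=d(V)$.

**Theorem 1.** *Fix $\alpha\in(1/\sqrt2,1)$ and $\varepsilon>0$, and let $d=V^{o(1)}$. For all large $V$, there is a trust region defined by linear and second-order cone constraints that has guarantee $\alpha$ and size at most $V^{\kappa(\alpha)+\varepsilon}$.*

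**Every update of small diameter has a small certificate.** We center the rows by Jung's theorem and split them recursively into Gaussian buckets. A branch stops when either side is empty. The diameter bound limits how often two rows meet on opposite sides of a bucket, so the random configuration above is essentially the worst one. Rows may align with our fixed Gaussian vectors, but deleting a few memberships per row repairs this. The result is a tree of constant height with $V^{\kappa+o(1)}$ memberships (Appendices A.1–A.3).

**One convex system accepts all certificates.** The tree depends on the update, while the constraints may not. We provide a pool of subsystems of each dyadic size, and connect buckets to subsystems and rows to slots through fixed expanders. Second-moment variables ensure that fractional solutions remain safe (Appendices A.4–A.6).

## 5 The matching lower bound

**Theorem 2.** *Fix $\alpha\in(1/\sqrt2,1)$ and $\varepsilon>0$. Let $d/\log V\to\infty$, $d\le V^{O(1)}$ and $\nu=V^{o(1)}$. For all large $V$, every conic trust region with guarantee $\alpha$ and barrier parameter $\nu$ has size at least $d\,V^{\kappa(\alpha)-\varepsilon}$.*

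**A single constraint notices few token pairs.** Take a feasible point with Gaussian update rows, and let $\bar Y$ be its mean. Let $Y'$ be its mean when row $i$ is tilted toward $v$, and $Y''$ its mean when row $j$ is tilted toward $-v$. For suitable tilts, $Y'+Y''-\bar Y$ has diameter greater than one. A constraint can reject this point substantially only if it loses slack under both tilts. For random $(i,j,v)$, this has probability at most about $V^{-\kappa}$.

**Transport supplies the factor $d$.** If the region is too small, the pattern of violated constraints carries only $o(d)$ bits about $v$. A small displacement of $v$ erases this information, and averaging over the displacement removes every violation. The diameter still exceeds one, which is a contradiction. Appendix B gives the proof.

## 6 Discussion

*Is RowNorm's constant an artifact of the common ball?* Under the assumptions of Theorem 2, it is not. Regions of size $d\,V^{1+o(1)}$ have guarantee at most $1/\sqrt2+o(1)$. When also $d=V^{o(1)}$, this covers regions that mix row constraints, spectral constraints on the head, and $d\times d$ semidefinite blocks. At these widths the price rises continuously, since $\kappa(1/\sqrt2+t)=1+4\sqrt2\,t+O(t^2)$.

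**Very narrow heads behave differently.** For each $v$ in an $\eta$-net of the sphere, require $t_v\le\langle v,u_i\rangle\le t_v+1-\eta$ for all $i$, with $t_v$ free. This region has guarantee $1-\eta$ and size at most $2V(3/\eta)^d$. Theorem 2 therefore fails for $d=o(\log V)$.

**Limitations.** Our bounds concern the size of a description and do not measure running time. The lower bound does not apply to methods that choose their constraints after inspecting $G$. The construction is probabilistic, and its dependence on $d$ and $\log V$ is too large for use in training. At polynomial widths we prove only the lower bound, and whether size $d\,V^{\kappa(\alpha)+o(1)}$ is attainable there remains open.

## 7 Related work

**Optimizers for the LM head.** RowNorm appears in Scion (Pethick et al., 2025), and Lau and Su (2026) derive its projected form from symmetry. The closest work is that of Somasundaram et al. (2026a,b), whose two formulations are the endpoints of our curve. We know of no published bounds on the exponent between them.

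**Diameter and similarity search.** The factor $\sqrt2$ is familiar from near-linear diameter algorithms (Goel et al., 2001) and streaming lower bounds (Agarwal and Sharathkumar, 2015; Hajiaghayi and Monemizadeh, 2026). Subquadratic algorithms attain smaller factors (Indyk, 2003). Such algorithms process one given point set, whereas a trust region must handle all point sets with the same convex constraints. We borrow spherical filters and filter trees from Becker et al. (2016) and Andoni et al. (2017). The latter also prove data structure lower bounds by hypercontractivity. Lemma 7 is the one-probe dictionary of Buhrman et al. (2002), in a labelled form like that of Östlin and Pagh (2002).

**Extended formulations.** Model (1) follows Yannakakis (1991) and the approximate version of Braun et al. (2012). Fawzi (2018) uses hypercontractivity to bound approximate formulations of the semidefinite cone, and Song and Parrilo (2021) extend his bounds to small semidefinite blocks. Lemma 9 adapts to cones the observation of Chan et al. (2013) that a slack function of high entropy is sensitive to few coordinates.

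## 8 Conclusion

For $\log V\ll d\le V^{o(1)}$, the smallest second-order cone trust region with a fixed guarantee $\alpha\in(1/\sqrt2,1)$ has size $V^{\kappa(\alpha)+o(1)}$. The common ball and the pairwise formulation are the two ends of this curve. At these widths the first is asymptotically optimal for its size, and the quadratic cost of the second can be avoided for any fixed loss in descent.

## References

- P. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.
- A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
- A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
- G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). *FOCS*, 2012.
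- H. Buhrman, P. Miltersen, J. Radhakrishnan, S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.*, 2002.
- S. Chan, J. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *FOCS*, 2013.
- H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
- A. Goel, P. Indyk, K. Varadarajan. Reductions among high dimensional proximity problems. *SODA*, 2001.
- M. Hajiaghayi, M. Monemizadeh. Finding the farthest in high dimensions. arXiv:2611.17050, 2026.
- P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*, 2003.
- H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 1901.
- T. Lau, W. Su. Symmetry-compatible principle for optimizer design. arXiv:2605.18106, 2026.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
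- Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- A. Östlin, R. Pagh. One-probe search. *ICALP*, 2002.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- A. Somasundaram, C. Guille-Escuret, A. Moreno, Z. Liu, E. Xing. Toward a first-principles update geometry for the language-model head. arXiv:2608.22253, 2026a.
- A. Somasundaram, C. Guille-Escuret, A. Moreno, Z. Liu, E. Xing. Taming softmax at the limits of Muon. arXiv:2610.17588, 2026b.
- D. Song, P. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS*, 1991.

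## Appendix A: Proof of Theorem 1

### A.1 Parameters and a two-halfspace estimate

Fix $c\in(1,\sqrt2)$ and a large integer $J$. Put
$$\kappa=\kappa(1/c),\quad \ell=\sqrt2c,\quad R=1/\sqrt2,\quad \eta=\frac{2R-c}{J},\quad \Theta=\{c-R+k\eta:0\le k\le J\}.$$
The set $\Theta$ is invariant under $\theta\mapsto c-\theta$. Implied constants may depend on $c$ and $J$, except in the notation $O(\eta)$.

Let $\mathcal V=-\mathcal V$ be an $\eta$-net of the unit sphere with $e^{O(d)}$ points, and let $\mathcal X=\{rv:v\in\mathcal V,\ r\in\eta\mathbb Z\cap[0,R]\}$. Every vector of norm at most $R$ is within $2\eta$ of $\mathcal X$. Set
$$\mu=V^\eta,\quad\tau^2=2\log\mu,\quad K=\lceil\log(10|\mathcal X||\Theta|)\rceil,\quad \Lambda=Ke^{4\sqrt{\log V}},\quad\delta=1/\lceil\log^2V\rceil .$$
Both $K$ and $\Lambda$ are $V^{o(1)}$. Let $\gamma=N(0,\tau^{-2}I_d)$. A closed convex set at distance $r$ from the origin has $\gamma$-measure at most $\mu^{-r^2}$.

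An *item* is a pair $(x,\theta)\in\mathcal X\times\Theta$ with $\|x\|\ge\theta$. Its *halfspace* is $F=\{z:\langle z,x\rangle\ge\theta\}$. Its *offset* is $b=\theta/\|x\|$, which takes $O(1)$ values in $[\ell-1,1]$. Items $(x,\theta)$ and $(x',\theta')$ are *opposed* if $\theta+\theta'=c$ and $\|x+x'\|\le1$. Define
$$q(b)=\max\Big\{c^2,\ b^2+\frac{1-b^2}{\kappa-1}\Big\},\qquad\text{so that}\qquad(2-\kappa)b^2+(\kappa-1)q(b)\ge1. \tag{4}$$

**Lemma 3.** *Let two opposed items have halfspaces $F,F'$, and let $b$ be the offset of the first. Then $\gamma(F)\le\mu^{-b^2}$ and $\gamma(F\cap F')\le\mu^{-q(b)}$.*

*Proof.* The first bound is immediate. For the second, assume $F\cap F'\neq\emptyset$ and let $y$ be its point of least norm. Then $c\le\langle y,x+x'\rangle\le\|y\|$.

If $\langle y,x\rangle>\theta$, then $y$ would also be the point of least norm in $F'$, which has norm at most $1<c$. Hence $y=b\hat x+y^\perp$, where $\hat x=x/\|x\|$ and $y^\perp\perp x$. With $a=\|y^\perp\|$, it remains to show $b^2+(\kappa-1)a^2\ge1$.

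Let $p=\langle x+x',\hat x\rangle$, and let $n$ be the norm of the part of $x'$ orthogonal to $x$. Then $n\le R$, $p^2+n^2\le1$ and $c\le bp+an$. If $a\ge b$, then
$$c\le b(p+n)+(a-b)n\le\sqrt2\,b+\frac{a-b}{\sqrt2}=\frac{a+b}{\sqrt2}.$$
Thus $a\ge\ell-b$, and (3) gives the claim. If $a<b$, then $\kappa\le2$ gives
$$b^2+(\kappa-1)a^2\ge\tfrac\kappa2(a^2+b^2)\ge\tfrac\kappa2c^2.$$
Evaluating (3) at $\ell/2$ shows that $\kappa\ge2/c^2$, which finishes the proof. ∎

### A.2 A fixed set of filters

For a set $A$ of items, let $F_A$ be the union of their halfspaces.

**Lemma 4.** *There is a set $Z\subset\mathbb R^d$ of $M=\mu V^{o(1)}$ points with two properties.*

*(a) For all sets $A,B$ of items,*
$$|Z\cap F_A\cap F_B|\le2M\gamma(F_A\cap F_B)+K(|A|+|B|).$$

*(b) For each $v\in\mathcal V$ there is a distribution $\pi_v$ on $Z$, with mean $\bar v$ and covariance $\Sigma_v$, such that $\|\bar v-v\|$, $\|\Sigma_v-\tau^{-2}I\|_F$ and $\Lambda\max_z\pi_v(z)$ are $o(1)$, uniformly in $v$.*

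*Proof.* Let $N=\lceil(\Lambda+d^2)\log V\rceil$. The halfspace $\{z:\langle z,v\rangle\ge1\}$ has measure $p\asymp1/(\tau\mu)$. Draw $M=\lceil16KN/p\rceil$ independent points from $\gamma$.

A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\Pr(X\ge2\mathbb EX+t)\le e^{-t}$. A union bound over nonempty $A,B$ shows that (a) fails with probability at most $(\sum_{s\ge1}10^{-s})^2=1/81$.

Fix $v$. By Chernoff's bound, its halfspace receives at least $KN$ points except with probability $e^{-K}$. Split the first $KN$ into $K$ groups of $N$. These are independent samples from $\gamma$ conditioned on the halfspace. That law has mean within $\tau^{-2}$ of $v$, covariance $\tau^{-2}(I-svv^\top)$ with $s\in[0,1]$, and $\mathbb E\|z\|^4=O(d^2)$.

In each group, the empirical mean and second-moment matrix therefore have mean squared error $O(d^2/N)=o(1)$. By Markov's inequality, both errors are $o(1)$ with probability at least $1-1/e$. Except with probability $e^{-K}$, some group succeeds, and we let $\pi_v$ be uniform on it. The total failure probability is at most $1/81+2|\mathcal V|e^{-K}<1$. ∎

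### A.3 Separation trees

We now work with lists of items, allowing repetitions. For $z\in Z$, the *bucket* $A_z$ initially consists of the entries of $A$ whose halfspaces contain $z$.

**Lemma 5.** *Let $A,B$ have at most $V$ entries each, with $\gamma(F\cap F')\le\omega$ for every pair in $A\times B$. After deleting each entry from at most $Ke^{3\sqrt{\log V}}$ buckets, we can arrange that*
$$\sum_{z\in Z}|A_z||B_z|\le V^{o(1)}M\omega|A||B|.$$

*Proof.* Say that $z$ has type $(n,n')$, for powers of two $n,n'\ge1$, if $n\le|A_z|<2n$ and $n'\le|B_z|<2n'$. There are at most $T=(1+\log_2V)^2$ types.

Suppose $r$ filters have type $(n,n')$. Independently sample the entries of $A$ with probability $1/n$ and those of $B$ with probability $1/n'$. Each of the $r$ filters retains an entry on both sides with probability at least $(1-1/e)^2>1/3$. Applying Lemma 4(a) to the samples and averaging gives
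$$\frac r3\le\frac{2M\omega|A||B|}{nn'}+\frac{K|A|}{n}+\frac{K|B|}{n'}.$$
If the first term is largest, this type contributes at most $72M\omega|A||B|$ to the sum. If the second is largest, mark all $A$-memberships in these buckets, making at most $18K|A|$ marks. If the third is largest, do the same for $B$.

Let $s=e^{\sqrt{\log V}}$, and let $A^*,B^*$ be the entries with more than $18KTs$ marks in total. Then $|A^*|\le|A|/s$ and $|B^*|\le|B|/s$. Delete the marked memberships of all other entries. Pairs in $(A\setminus A^*)\times(B\setminus B^*)$ now contribute at most $72TM\omega|A||B|$.

Apply the procedure recursively to $(A^*,B)$ and $(A,B^*)$, starting from the initial buckets, and carry out all resulting deletions. The product of the list lengths falls by a factor of at least $s$ at each step. Hence there are at most $2^{1+2\sqrt{\log V}}$ calls with nonempty lists, and their products sum to at most $2|A||B|$. Each call deletes an entry at most $18KTs$ times. Both bounds follow for large $V$. ∎

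An *instance* is a pair of lists $(A,B)$ in which every entry of $A$ is opposed to every entry of $B$. Its *separation trees* are defined recursively. If either list is empty, the tree is a leaf. Otherwise the root has one child for each $z\in Z$, which is a separation tree for sublists $(A_z,B_z)$. An entry with halfspace $F$ may be missing from at most $\Lambda$ of the children with $z\in F$. The *weight* of a tree is the total length of the lists at its internal nodes.

**Lemma 6.** *Every instance with at most $V$ entries per list has a separation tree of weight at most $V^{\kappa+o(1)}$ and height at most $L=\lceil3/(\eta(c^2-1))\rceil$.*

*Proof.* At each internal node, split both lists by offset. For each pair of offsets $(b,b')$, Lemma 3 lets us apply Lemma 5 with $\omega=\mu^{-\max\{q(b),q(b')\}}$. Perform all the deletions and use the buckets as children. There are $O(1)$ offsets, so each entry is deleted at most $\Lambda$ times.

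At level $t\le L$, let $S_t$ count the $A$-entries of a given offset $b$ over all nodes. Let $P_t$ count the pairs formed by such an entry and a $B$-entry in the same node. Lemma 4(a), with both sets equal to one item, shows that each such entry reaches at most $2M\mu^{-b^2}+2K\le V^{o(1)}\mu^{1-b^2}$ children. Together with Lemma 5, this gives
$$S_t\le V^{1+o(1)}\mu^{t(1-b^2)},\qquad P_t\le V^{2+o(1)}\mu^{t(1-q(b))}.$$
An entry at an internal node belongs to at least one pair. By (4), the number of such entries is at most
$$\min\{S_t,P_t\}\le S_t^{2-\kappa}P_t^{\kappa-1}\le V^{\kappa+o(1)}.$$
The same bound holds for $B$. Finally, $q(b)\ge c^2$ gives $P_L<1$, so every node at level $L$ is a leaf. Summing over levels and offsets bounds the weight. ∎

### A.4 Dictionaries and negligible functions

The first tool connects a sparse set of requests to a small fixed table.

**Lemma 7.** *There is an integer $H=\log^{O(1)}V$ with the following property. For any $n\ge1$ and any universe of at most $V^4$ keys, we can give each key $e$ a set $\Gamma(e)$ of $r\le H$ cells among $Hn$ cells. For every set $S$ of at most $n$ keys, the cells can then be labelled by keys of $S$, or left blank, so that:*

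- *each $e\in S$ labels at least $(1-\delta)r$ cells, all in $\Gamma(e)$;*
- *for each $e\notin S$, at least $(1-\delta)r$ cells of $\Gamma(e)$ are blank.*

*Proof.* Take $r=(2/\delta)\lceil\log_2(4V^4)\rceil$ blocks of $22n/\delta$ cells. Each key chooses one random cell per block. Among $t\le2n$ keys, each choice repeats an earlier cell with conditional probability at most $\delta/11$. The probability of at least $\delta rt/2$ repeats is thus at most $2^{-\delta rt/2}\le(4V^4)^{-t}$. By a union bound, we may assume that $|\Gamma(T)|\ge(1-\delta/2)r|T|$ whenever $|T|\le2n$.

Start with $T=S$. While some key outside $T$ has more than $\delta r$ cells in $\Gamma(T)$, add it to $T$. After $n$ additions we would have $|\Gamma(T)|<r|T|-\delta rn\le(1-\delta/2)r|T|$, so the process stops earlier. Hall's theorem assigns disjoint sets of $(1-\delta)r$ cells to the keys of $T$, each within its own $\Gamma(e)$. Label the cells assigned to keys of $S$, and leave all others blank. ∎

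The second tool certifies that a function has small expectation under every $\pi_v$. For $w\ge0$ and $h:Z\times Z\to\mathbb R$, write $h\in\mathcal N(w)$ if there are $X\in\mathbb R^{d\times d}$, $e\in\mathbb R_{\ge0}^Z$ and vectors $y_{z'}\in\mathbb R^d$ such that, for all $z,z'\in Z$,
$$h(z',z)\le2\delta w+e(z)+(z-z')^\top X(z-z')+\langle z,y_{z'}\rangle-\|y_{z'}\|,$$
$$\operatorname{tr}X\le w/\eta^2,\qquad\|X\|_F\le w/\eta^2,\qquad\sum_ze(z)\le\Lambda w,\qquad\|y_{z'}\|\le w.$$
This is a homogeneous second-order cone system of size $\mu^2V^{o(1)}$. For independent $z,z'\sim\pi_v$, the quadratic term has mean $2\langle X,\Sigma_v\rangle_F$. The last two terms together have mean at most $\|\bar v-v\|w$. Lemma 4(b) therefore gives
$$h\in\mathcal N(w)\quad\Longrightarrow\quad\mathbb E\,h(z',z)\le o(1)\,w\quad\text{for every }v\in\mathcal V. \tag{5}$$

### A.5 One system for all trees

The *score* of an item $(x,\theta)$ is the function $z\mapsto\mathbf 1\{\langle z,x\rangle\ge\theta+\eta\}$ on $Z$. Write $\pi_vf$ for the mean of $f$ under $\pi_v$.

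**Lemma 8.** *Let $1\le t\le L$, and let $W$ be a positive integer with $(2H)^tW\le V^4$. There is a homogeneous second-order cone system $\mathcal P_t(W)$ of size $W\mu^2V^{o(1)}$, whose variables include $w\ge0$ and slots $f_1,\dots,f_W,g_1,\dots,g_W\in\mathbb R^Z$, with two properties.*

*(i) Every solution satisfies $\pi_vf_i+\pi_vg_j\le(1+o(1))w$ for all $i,j$ and $v\in\mathcal V$.*

*(ii) Let $(A,B)$ have a separation tree of height at most $t$ and weight at most $W$. Place the scores of $A$ in any distinct $f$-slots, those of $B$ in any distinct $g$-slots, and zero elsewhere. This assignment extends to a solution with $w=1$.*

*Proof.* We use induction on $t$.

*Construction.* For each integer $0\le k\le\log_2W$, take $H\lfloor W/2^k\rfloor$ copies of $\mathcal P_{t-1}(H2^{k+1})$. Denote the variables of copy $T$ by $w^{k,T},f^{k,T}_s,g^{k,T}_s$. Lemma 7 supplies two dictionaries. The first, $\Gamma_k$, has keys $Z$, capacity $n=\lfloor W/2^k\rfloor$, and the copies as cells. The second, $\Gamma'_k$, has keys $1,\dots,W$, capacity $2^{k+1}$, and the slot indices of a copy as cells. Put
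$$\hat w_z=\sum_k\operatorname*{avg}_{T\in\Gamma_k(z)}w^{k,T},\qquad\hat f_{i,z}=\sum_k\operatorname*{avg}_{T\in\Gamma_k(z)}\ \operatorname*{avg}_{s\in\Gamma'_k(i)}f^{k,T}_s,$$
and define $\hat g_{j,z}$ likewise. For $t=1$ there are no copies, and these expressions are zero.

Introduce scalars $\lambda_z,\lambda'_z\ge0$. For each $z$, impose
$$\lambda_z+\lambda'_z+\hat w_z\le\big(1+\delta(1+\log_2W)\big)w. \tag{6}$$
For each $i$ and $j$, impose the following conditions on functions of $(z',z)$:
$$f_i(z')-\hat f_{i,z}(z')-\lambda_z\in\mathcal N(w),\qquad g_j(z')-\hat g_{j,z}(z')-\lambda'_z\in\mathcal N(w). \tag{7}$$
The new constraints have size $W\mu^2V^{o(1)}$. The slot counts of all copies sum to at most $2H^2(1+\log_2W)W$. Since $L$ is constant, the size bound follows.

*Property (i).* Induction gives $\pi_v\hat f_{i,z}+\pi_v\hat g_{j,z}\le(1+o(1))\hat w_z$. By (5), (7) and then (6),
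$$\pi_vf_i+\pi_vg_j\le\mathbb E_{z\sim\pi_v}\big[(1+o(1))\hat w_z+\lambda_z+\lambda'_z\big]+o(1)w\le(1+o(1))w.$$

*Property (ii).* If $B$ is empty, set every $\lambda_z=1$ and all other auxiliary variables to zero. The case of empty $A$ is symmetric. Now assume the root is internal. For a leaf child $z$, set $(\lambda_z,\lambda'_z)=(1,0)$ if $B_z$ is empty, and $(0,1)$ otherwise. For an internal child, set both to zero.

At most $\lfloor W/2^k\rfloor$ children have weight in $[2^k,2^{k+1})$. Use $\Gamma_k$ to label the copies by these children, and set blank copies to zero. In a copy labelled $z$, use $\Gamma'_k$ to label the $f$-slots by the positions of the entries of $A_z$, and the $g$-slots by those of $B_z$. Fill each labelled slot with the corresponding entry. Each entry is repeated between $1$ and $H$ times, so the resulting instance has a tree of height at most $t-1$ and weight at most $H2^{k+1}$. By induction, the copy has a solution with $w^{k,T}=1$.

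Each class $k$ that does not contain $z$ contributes at most $\delta$ to $\hat w_z$, so (6) holds.

To check (7), let $h$ be its first function. All slots are nonnegative, so $h\le f_i(z')$, which settles the case of an empty slot. Suppose slot $i$ holds $(x,\theta)$, with halfspace $F$. Take $X=xx^\top/\eta^2$ and $y=0$. Let $e$ be the indicator of the at most $\Lambda$ filters $z\in F$ for which the entry is missing from $A_z$.

- If the entry lies in $A_z$, then either $\lambda_z=1$ or $\hat f_{i,z}\ge(1-\delta)^2f_i$. Hence $h\le2\delta$.
- If it is missing and $z\in F$, then $h\le1=e(z)$.
- If $z\notin F$, then $f_i(z')=1$ forces $\langle z'-z,x\rangle>\eta$. Hence $h\le(z-z')^\top X(z-z')$.

The second function is handled in the same way. ∎

### A.6 The trust region

Let $W=\lceil V^{\kappa+\eta}\rceil$. Introduce $\zeta,x_i\in\mathbb R^d$ and $f_i^\theta,g_i^\theta\in\mathbb R^Z$, for $i\le V$ and $\theta\in\Theta$. Impose three families of constraints.

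1. For each $i$, $\|u_i-\zeta-x_i\|\le2\eta$.
2. For each $i$, the function $h(z',z)=\langle z,x_i\rangle-(c-R)-2\eta-\eta\sum_\theta f_i^\theta(z')$ belongs to $\mathcal N(1)$. So does the function obtained by replacing $(x_i,f_i^\theta)$ with $(-x_i,g_i^\theta)$.
3. For each $\theta$, the slots $(f_i^\theta)_i$ and $(g_j^{c-\theta})_j$, padded with zeros, satisfy $\mathcal P_L(W)$ with $w=1$.

The total size is $V^{\kappa+3\eta+o(1)}$.

**Every solution has diameter at most $c+O(\eta)$.** For $v\in\mathcal V$, Equation (5) and Lemma 8(i) give
$$\langle\bar v,x_i-x_j\rangle\le2(c-R)+4\eta+\eta(J+1)+o(1)=c+5\eta+o(1).$$
Every unit vector is within $\eta+o(1)$ of some $\bar v$. Thus $\|x_i-x_j\|\le c+O(\eta)$ for large $V$, and the first family gives the claim.

**Every update with $D(U)\le1-4\eta$ extends to a solution.** By Jung's theorem (Jung, 1901), a Euclidean set of diameter at most one lies in a ball of radius $R$. Let $\zeta$ be its center, and choose $x_i\in\mathcal X$ within $2\eta$ of $u_i-\zeta$. Then $\|x_i-x_j\|\le1$.

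Let $f_i^\theta$ and $g_i^\theta$ be the scores of $(x_i,\theta)$ and $(-x_i,\theta)$ when $\|x_i\|\ge\theta$, and zero otherwise. For each $\theta$, the items among the pairs $(x_i,\theta)$ and $(-x_j,c-\theta)$ form an instance. Lemmas 6 and 8(ii) give the third family.

For the second family, let $s=\min\{\langle z',x_i\rangle,\|x_i\|\}\le R$. Every $\theta\le s-\eta$ has $f_i^\theta(z')=1$, so $s\le c-R+\eta+\eta\sum_\theta f_i^\theta(z')$. Hence $h\le\langle z,x_i\rangle-s-\eta$. Take $X=x_ix_i^\top/\eta^2$ and $e=0$. If $s=\langle z',x_i\rangle$, take $y_{z'}=0$ and use $t-\eta\le t^2/\eta^2$ with $t=\langle z-z',x_i\rangle$. Otherwise take $y_{z'}=x_i$. The same argument applies to $-x_i$.

Dividing the region by $c+O(\eta)$ yields the guarantee $1/c-O(\eta)$. Choose $1/c$ slightly above $\alpha$ and then $J$ large. Continuity of $\kappa$ proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

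### B.1 One cone is sensitive to few tokens

Let $\mathcal K$ have a $\nu$-logarithmically homogeneous self-concordant barrier $\Phi$, and write $\preceq$ for the order it induces. At an interior point $\bar C$, let $|\cdot|$ and $(\cdot,\cdot)$ be the norm and inner product defined by $\nabla^2\Phi(\bar C)$. Let $\phi$ be the linear functional $-\nabla\Phi(\bar C)$. We use three standard facts (Nesterov and Nemirovskii, 1994, Chapter 2):
$$-|y|\bar C\preceq y\preceq|y|\bar C\ \text{ for all }y,\qquad|y|\le\phi(y)\ \text{ for }y\in\mathcal K,\qquad\phi(\bar C)=\nu. \tag{8}$$
The *deficit* of $y\in\mathcal K$ is $\operatorname{def}(y)=\min\{t\ge0:y\succeq(1-t)\bar C\}$. It is convex in $y$ and at most $\min\{1,|y-\bar C|\}$.

**Lemma 9.** *Let $C\in\mathcal K$ be a function of independent variables $x_1,\dots,x_V$, with mean $\bar C$ in the interior of $\mathcal K$. Suppose $C\preceq B\bar C$, where $B\le V^{O(1)}$, and $\nu=V^{o(1)}$. Then the numbers $\sigma_i=\mathbb E\big[\operatorname{def}(\mathbb E[C\mid x_i])^2\big]$ satisfy $\sum_i\sigma_i\le V^{o(1)}$.*

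*Proof.* Put $r_i=\mathbb E[C\mid x_i]-\bar C$ and $h_i=r_i/\max\{1,|r_i|\}$. Let $\Sigma=\sum_i\mathbb E|h_i|^2$, which is at least $\sum_i\sigma_i$, and let $S=\sum_i(h_i-\mathbb Eh_i)$. We have $0\le\phi(C)\le B\nu$ and $\mathbb E\phi(C)=\nu$. For $p\ge2$, Hölder's inequality therefore gives
$$\Sigma\le\sum_i\mathbb E(r_i,h_i)=\mathbb E(C,S)\le\mathbb E\big[\phi(C)|S|\big]\le\nu B^{1/p}(\mathbb E|S|^p)^{1/p}.$$
The summands of $S$ are independent, centered, bounded by $2$, and have total variance at most $\Sigma$. Rosenthal's inequality in Hilbert space (Pinelis, 1994) bounds the last factor by $c_p(\sqrt\Sigma+2)$, with $c_p$ depending only on $p$. Thus $\Sigma=O_p(\nu^2B^{2/p})$, and $p$ is arbitrary. ∎

### B.2 A random feasible point

Choose $\alpha'\in(1/\sqrt2,\alpha)$ with $\kappa':=\kappa(\alpha')>\kappa(\alpha)-\varepsilon/2$. Let $b$ be the maximizer in (3) for $\alpha'$, and let $a=\sqrt2/\alpha'-b$. Then $a,b\in(0,1]$ and $(1-b^2)/a^2=\kappa'-1\in(0,1)$. Fix $\eta\in(0,1/2)$ with
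$$(1-\eta)^3\alpha/\alpha'>(1+\eta)(1+2\eta). \tag{9}$$
Suppose that, for arbitrarily large $V$, some region as in the theorem has size less than $dV^{\kappa(\alpha)-\varepsilon}$. Its size is then at most $dV^{\kappa'-\varepsilon/2}$, and $m\le V^{O(1)}$.

**Gaussian updates are feasible.** By (2) and separation, every update with $D(U)<\alpha$ has a common row translate in $Q$. The compact set of centered updates with $D(U)\le(1-\eta/2)\alpha$ lies in a polytope whose vertices have $D<\alpha$. Choose a solution $Y=(U,y)$ of (1) for a translate of each vertex, and interpolate over a triangulation. This gives a bounded measurable choice of solutions on that set.

Let $x_1,\dots,x_V$ be independent standard Gaussian vectors in $\mathbb R^d$. Since $d/\log V\to\infty$, the rows $(1-\eta)\alpha x_i/\sqrt{2d}$ have diameter at most $(1-\eta/2)\alpha$ with probability $1-o(1)$. On this event, let $Y^0$ be the chosen solution for these rows after centering. Otherwise let $Y^0$ be a fixed solution.

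**We may assume strict feasibility.** All points formed below equal $(1+t)Y'-tY''$, with $t\in[0,1]$ and $Y',Y''$ in the closed convex hull of the range of $Y^0$. Such points form a compact set. Add a small interior vector of $\mathcal K_k$ to each map $C_k$. By compactness, if these vectors are small enough, every point of that set satisfying the perturbed system has $D\le1+\eta$. We use the perturbed maps from now on. They send every original solution into the interiors of the cones.

**We may bound the slacks.** Let $\bar Y^0=\mathbb EY^0$. By (8) and Markov's inequality, with probability at least $1-1/V$ we have $C_k(Y^0)\preceq mV\nu\,C_k(\bar Y^0)$ for all $k$. Let $\Omega$ be the event that both this and the diameter bound hold. Define
$$Y=(1-\eta)Y^0+\eta\bar Y^0\ \text{ on }\Omega,\qquad Y=\bar Y^0\ \text{ otherwise},$$
and put $\bar Y=\mathbb EY$ and $\bar C_k=C_k(\bar Y)$. Then $\eta C_k(\bar Y^0)\preceq C_k(Y)\preceq mV\nu\,C_k(\bar Y^0)$. Lemma 9 therefore applies to every $C_k(Y)$, with $B=mV\nu/\eta$. Norms and deficits in cone $k$ are now taken at $\bar C_k$.

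For a pair $i\ne j$, let $\partial Y=u_i-u_j$ be the difference of the corresponding update rows. Always $\|\partial Y\|\le1$. On $\Omega$, it equals $(1-\eta)^2\alpha(x_i-x_j)/\sqrt{2d}+\eta\,\partial\bar Y^0$. Since $\Pr(\Omega)=1-o(1)$, Cauchy–Schwarz shows that both $\mathbb E\langle x_i,\partial Y\rangle$ and $-\mathbb E\langle x_j,\partial Y\rangle$ equal
$$\big((1-\eta)^2\alpha/\sqrt2+o(1)\big)\sqrt d. \tag{10}$$

### B.3 Tilting two rows

Put $\rho=(1-\eta)a$ and $\rho'=-(1-\eta)b$. For $v\in\mathbb R^d$, let $Y_i'(v)$ be the mean of $Y$ when $x_i\sim N(\rho v,(1-\rho^2)I)$ and the other vectors remain standard. Define $Y_j''(v)$ likewise, using $x_j$ and $\rho'$.

Let $v$ be standard Gaussian. Call cone $k$ *alert* if both $C_k(Y_i'(v))$ and $C_k(Y_j''(v))$ have deficit greater than $\eta$. Let $p_k(i,j)$ be the probability of this event.

Fix $k$, and let $\psi(x_i)=\operatorname{def}(\mathbb E[C_k(Y)\mid x_i])^2$. This function lies in $[0,1]$ and has mean $\sigma_i$. Convexity gives $\operatorname{def}(C_k(Y_i'(v)))^2\le T_\rho\psi(v)$, where $T_\rho\psi(v)$ is the mean of $\psi$ under $N(\rho v,(1-\rho^2)I)$.

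Gaussian hypercontractivity (Nelson, 1973) states that $\|T_\rho\psi\|_q\le\|\psi\|_p$ for $q>1$ and $p=1+\rho^2(q-1)$. Here $\|\psi\|_p\le\sigma_i^{1/p}$. Since $\rho<a$, a large constant $q$ has $q/p\ge1/a^2$. By Markov's inequality, the first deficit exceeds $\eta$ with probability $O(\sigma_i^{1/a^2})$. Similarly, the second does so with probability $O(\sigma_j^{1/b^2})$. Taking the geometric mean of these bounds with weights $1-b^2$ and $b^2$ gives
$$p_k(i,j)=O\big(\sigma_i^{\kappa'-1}\sigma_j\big).$$
By concavity and Lemma 9, the average over pairs is at most $V^{-\kappa'+o(1)}$, uniformly in $k$. We can therefore fix a pair $i\neq j$ such that, with $p_k=p_k(i,j)$,
$$\sum_kn_kp_k\le d\,V^{-\varepsilon/3}. \tag{11}$$

### B.4 Averaging away the violations

Let $S_k(v)=C_k(Y_i'(v))+C_k(Y_j''(v))$. This vector lies in $\mathcal K_k$, has mean $2\bar C_k$, and satisfies $|S_k|\le2B\nu$. Define a finite record $\Pi(v)$ with one entry per cone.

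- If $p_k\le\eta$, record whether cone $k$ is alert. This bit has entropy at most $p_k\log(e/p_k)\le p_k\log(em)+1/m$.
- If $p_k>\eta$, record a point within $1/2$ of $S_k(v)$, taken from a net of at most $(1+8B\nu)^{n_k}$ points. This entry has entropy $O(n_kp_k\log V)$.

By (11), the total entropy is $\mathrm H(\Pi)\le1+O(\log V)\sum_kn_kp_k=o(d)$.

Talagrand's inequality (Talagrand, 1996) states that a law with relative entropy $h$ from the standard Gaussian can be coupled to it with mean squared distance at most $2h$. The law of $v$ given $\Pi=\pi$ has relative entropy $-\log\Pr(\Pi=\pi)$. Coupling separately for each $\pi$ produces a standard Gaussian vector $\xi$ that is independent of $\Pi$ and satisfies
$$\mathbb E\|\xi-v\|^2\le2\mathrm H(\Pi)=o(d). \tag{12}$$

We claim that, almost surely, $\mathbb E[S_k(v)\mid\xi]\succeq(1-2\eta)\bar C_k$ for every $k$. If $p_k\le\eta$, then given $\xi$ the cone is not alert with probability at least $1-\eta$, and in that case $S_k\succeq(1-\eta)\bar C_k$. If $p_k>\eta$, the recorded net point is independent of $\xi$. Hence $|\mathbb E[S_k\mid\xi]-2\bar C_k|\le1$, and (8) gives $\mathbb E[S_k\mid\xi]\succeq\bar C_k$. This proves the claim.

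Now form the affine combination
$$Y^*(v)=\frac{Y_i'(v)+Y_j''(v)-(1-2\eta)\bar Y}{1+2\eta}.$$
Its conditional mean given $\xi$ satisfies the equations of (1) and, by the claim, every perturbed conic constraint. Hence $\|\mathbb E[\partial Y^*\mid\xi]\|\le1+\eta$, and $\mathbb E\langle\xi,\partial Y^*\rangle\le(1+\eta)\sqrt d$. Since $\|\partial Y^*\|\le3$, Equation (12) gives
$$\mathbb E\langle v,\partial Y^*\rangle\le(1+\eta+o(1))\sqrt d.$$

Under the first tilt, $x_i$ is marginally standard and $\mathbb E[v\mid x_i]=\rho x_i$. Thus $\mathbb E\langle v,\partial Y_i'(v)\rangle=\rho\,\mathbb E\langle x_i,\partial Y\rangle$, and likewise for $j$ with $\rho'$. Equation (10) and $a+b=\sqrt2/\alpha'$ now give
$$\mathbb E\langle v,\partial Y^*\rangle=\Big(\frac{(1-\eta)^3\alpha/\alpha'}{1+2\eta}+o(1)\Big)\sqrt d.$$
For large $V$, the last two displays contradict (9). This proves Theorem 2. ∎
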